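# ON THE LIMITS OF SOLVING POSITIVE DEFINITE COMPLEMENTARITY PROBLEMS AS LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cottle and Pang [2] studied a class $\mathcal C$ of matrices whose linear complementarity problems can be solved by minimizing one linear form, the same for all constant vectors. They showed that it contains every strictly diagonally dominant matrix with positive diagonal. For symmetric positive definite matrices of order $n\ge2$, this paper (1) proves that a condition number below $\big((\sqrt n+1)/(\sqrt n-1)\big)^2$ guarantees membership, and that a nonmember attains this value exactly when a symmetric conference matrix of order $n+1$ exists; (2) shows that members of bounded condition number miss scaled diagonal dominance by a factor of at most $O(\log n)$, and that this order is attained; and (3) finds the asymptotically best sufficient and necessary dominance conditions near the identity, outside a sequence of transition windows.

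## 1. INTRODUCTION

For certain matrices $M$, a single linear form, minimized over the feasible set, solves every feasible linear complementarity problem with matrix $M$. Mangasarian [8] gave an algebraic condition for this. Cottle and Pang [2] called the resulting class $\mathcal C$ and explained it through least elements of polyhedra. Its members are now known as hidden Z-matrices. Among the explicit subclasses found in [2] are the strictly diagonally dominant matrices with positive diagonal, whatever the signs of the other entries.

Later research has clarified the structure of the class. Pang [11], [12] investigated its P-matrices and their recognition. Pang and Chandrasekaran [13] and Morris and Lawrence [9] related them to pivoting methods that stop within $n$ steps. Further developments appear in [3], [5], [7]. It is known that $\mathcal C$ does not contain every positive definite matrix (see [9]). We are not aware, however, of an earlier sharp condition number criterion for membership, or of a sharp bound on how far a member can depart from diagonal dominance.

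Our aim is to supply both for symmetric positive definite matrices. Scale such a matrix to have unit diagonal, and let $\mu(M)$ be the spectral radius of the matrix of absolute values $|M-I|$. The dominance criterion of [2] then reads $\mu(M)<1$.

Our first result locates the condition number at which the linear programming approach can fail. It is $1+(4+o(1))/\sqrt n$, and we obtain it exactly whenever $n$ is a prime congruent to 1 modulo 4.

The second result is a converse to the criterion of [2]. Every symmetric positive definite member of $\mathcal C$ satisfies
$$\big\|\,|M|\,\big\|\le(10\log_2n+40)\,\|M\|,$$
and the logarithm is necessary. Without membership the corresponding factor has order $\sqrt n$. As a consequence, there are matrices for which no symmetric positive definite member of $\mathcal C$ is asymptotically a better preconditioner than the identity.

The third result gives exact constants near the identity. Suppose $\|M-I\|\le n^{-\beta}$, where $1/(2k+2)<\beta<1/(2k)$ for a positive integer $k$. Let $c_k$ be the positive root of
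$$\frac c2+\Big(\frac c2\Big)^2+\cdots+\Big(\frac c2\Big)^k=1. \tag{1.1}$$
Up to terms that vanish as $n\to\infty$, the inequality $\mu(M)<c_k$ is sufficient for membership and $\mu(M)\le2k$ is necessary. Neither constant can be improved.

| Exponent $\beta$ | Always in $\mathcal C$ for $\mu$ below | Never in $\mathcal C$ for $\mu$ above |
|---|---|---|
| $1/4<\beta<1/2$ | $2$ | $2$ |
| $1/6<\beta<1/4$ | $\sqrt5-1$ | $4$ |
| $1/8<\beta<1/6$ | $1.087\ldots$ | $6$ |
| $1/(2k+2)<\beta<1/(2k)$ | $c_k$ | $2k$ |

TABLE 1. Limits as $n\to\infty$, for symmetric matrices with unit diagonal.

All our negative statements concern linear forms chosen independently of the constant vector, as are the forms constructed in [2] and [8].

Section 2 collects notation and known results, including a test for membership. Section 3 treats the condition number. Section 4 proves the logarithmic bound and its sharpness. Section 5 establishes Table 1 and applies it to random least squares problems.

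## 2. BACKGROUND

### 2.1 Notation and standard facts

The problem $(q,M)$ asks for $x\in R^n$ with
$$x\ge0,\qquad q+Mx\ge0,\qquad x^T(q+Mx)=0.$$
The two inequalities define its feasible set. A Z-matrix has no positive entry off the diagonal, and a P-matrix has positive principal minors. If $M$ is a P-matrix, and in particular if $x^TMx>0$ for all $x\neq0$, then $(q,M)$ has exactly one solution for each $q$ [3].

We write $e$ for the vector of ones and $J=ee^T$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\rho$ the spectral radius. Matrix inequalities, absolute values $|A|$, and the parts $A^\pm=(|A|\pm A)/2$ are entrywise. The condition number of a symmetric positive definite matrix is $\lambda_{\max}/\lambda_{\min}$.

We use the following facts about nonnegative matrices.

(i) If $0\le A\le B$, then $\|A\|\le\|B\|$. If $A\ge0$ is symmetric, then $\|A\|=\rho(A)=\lambda_{\max}(A)$.

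(ii) If $A\ge0$ and $p>0$, then $\rho(A)$ lies between the least and the greatest of the numbers $(p^TA)_j/p_j$. Moreover, $\rho(A)<1$ if and only if $p^TA<p^T$ for some $p>0$.

A *conference matrix* of order $n+1$ has zero diagonal, entries $\pm1$ elsewhere, and orthogonal columns. Changing signs of rows and columns makes its first row and column equal to $(0,1,\dots,1)$. This can be done without destroying symmetry. The remaining block $Q$, called the *core*, satisfies
$$Qe=Q^Te=0,\qquad Q^TQ=nI-J. \tag{2.1}$$

The letter $\ell$ always denotes a prime congruent to 1 modulo 4, and $\chi$ the quadratic character of the field $\mathbb F_\ell$. The *Paley matrix* $(\chi(a-b))_{a,b\in\mathbb F_\ell}$ is the core of a symmetric conference matrix [10]. Its norm is $\sqrt\ell$. By the prime number theorem for arithmetic progressions, the largest $\ell\le x$ is $(1-o(1))x$.

### 2.2 Known results on the class $\mathcal C$

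A matrix $M$ belongs to $\mathcal C$ if there are Z-matrices $X,Y$ and vectors $r,s\ge0$ such that
$$MX=Y,\qquad r^TX+s^TY>0. \tag{2.2}$$
Positive diagonal scalings of rows and columns preserve this property.

Call $p$ *universal* for $M$ if, for every feasible $(q,M)$, the form $p^Tx$ attains its minimum on the feasible set and every minimizer solves $(q,M)$.

**Theorem 2.1** ([8]; [2, Section 3]). *If (2.2) holds, then $r+M^Ts$ is universal for $M$.*

The next statement is Corollary 3.22 of [2], combined with scaling and fact (ii).

**Theorem 2.2.** *If $M$ has unit diagonal and $\mu(M)=\rho(|M-I|)<1$, then $M\in\mathcal C$.*

**Definition 2.3.** For a P-matrix $M$, let $X$ be the unique matrix with unit diagonal such that
$$X_{ij}\le0,\qquad (MX)_{ij}\le0,\qquad X_{ij}(MX)_{ij}=0\qquad(i\ne j). \tag{2.3}$$
Put $U(M)=I-X\ge0$.

To see that $X$ exists and is unique, let $T$ consist of all indices except $j$. The conditions on column $j$ say that $-X_{Tj}$ solves $(-M_{Tj},M_{TT})$.

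The following test is known in substance [9], [12], [13]. We prove it in the form needed here.

**Proposition 2.4.** *For a P-matrix $M$, these conditions are equivalent:*

*(a) $M\in\mathcal C$;*

*(b) $M$ has a universal vector;*

*(c) $\rho(U(M))<1$.*

*Every universal vector $p$ is positive and satisfies*
$$p_j>p_T^TM_{TT}^{-1}M_{Tj}\qquad\text{for all index sets $T$ and all } j\notin T. \tag{2.4}$$

**Proof:** Theorem 2.1 shows that (a) implies (b).

Let $p$ be universal, and fix $T$ and $j\notin T$. Let $\bar x$ be the indicator vector of $T$, and put $q=e-\bar x-M\bar x$. Then $\bar x$ is the only solution of $(q,M)$, so it is the only minimizer of $p^Tx$. Define $v$ by $v_j=1$, $v_T=-M_{TT}^{-1}M_{Tj}$, and zero elsewhere. Since $(Mv)_T=0$, the point $\bar x+tv$ is feasible for small $t>0$. Hence $p^Tv>0$, which is (2.4).

The choice $T=\emptyset$ gives $p>0$. If $T$ is the support of column $j$ of $U(M)$, then $v$ is column $j$ of $I-U(M)$. Thus $p^TU(M)<p^T$, and (c) follows.

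Finally, under (c), fact (ii) gives (2.2) with $X=I-U(M)$ and $s=0$. ∎

Since $U(M\oplus I)=U(M)\oplus0$, appending an identity block to a P-matrix does not affect membership in $\mathcal C$. We call this operation *padding*.

## 3. THE CRITICAL CONDITION NUMBER

We first work without symmetry. Our hypothesis bounds the Cayley transform of $M$, a familiar tool in the study of P-matrices [14].

**Theorem 3.1.** *Let $n\ge2$, and consider real $n\times n$ matrices $M$ satisfying*
$$\|x-Mx\|\le t\,\|x+Mx\|\qquad\text{for all }x. \tag{3.1}$$

*(a) If $t<1/\sqrt n$, then $M\in\mathcal C$ and $e+M^Te$ is universal.*

*(b) For $t=1/\sqrt n$, some such matrix lies outside $\mathcal C$ if and only if a conference matrix of order $n+1$ exists. Some such symmetric matrix lies outside $\mathcal C$ if and only if a symmetric conference matrix of that order exists.*

**Proof:** Let $t\le1/\sqrt n$. By (3.1), $I+M$ is nonsingular and $4x^TMx\ge(1-t^2)\|x+Mx\|^2$. Thus $M$ is a P-matrix. Put
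$$X=I-U(M),\qquad Y=MX,\qquad V=X+Y,\qquad W=X-Y.$$
By (2.3), $|W_{ij}|=-V_{ij}$ for $i\ne j$. Also $Y_{jj}=X_{\cdot j}^TMX_{\cdot j}>0$, so $V_{jj}>0$.

Let $\sigma_j=\sum_{i\ne j}V_{ij}^2$. Applying (3.1) to column $j$ of $X$ gives
$$\sigma_j+W_{jj}^2\le t^2(\sigma_j+V_{jj}^2). \tag{3.2}$$
Consequently,
$$\Big(\sum_{i\ne j}|V_{ij}|\Big)^2\le(n-1)\sigma_j\le V_{jj}^2. \tag{3.3}$$
If $t<1/\sqrt n$, the last inequality is strict. Then $e^TX+e^TY>0$, which proves (a).

*Necessity in (b).* Let $t=1/\sqrt n$ and $M\notin\mathcal C$. By (3.3), the column sums of $V$ are nonnegative. If column $j$ has sum zero, equality holds throughout (3.2) and (3.3), and
$$V_{ij}=-\frac{V_{jj}}{n-1}\quad(i\ne j),\qquad W_{jj}=0,\qquad \|W_{\cdot j}\|^2=\frac1n\|V_{\cdot j}\|^2. \tag{3.4}$$

Suppose some columns have positive sums. Obtain $r$ from $e$ by slightly decreasing the components with those indices. The positive column sums remain positive when weighted by $r$. The zero sums become positive, by the first part of (3.4). Hence $r^TX+r^TY>0$, a contradiction.

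Thus (3.4) holds for every $j$, and $V=(nI-J)D$ for a positive diagonal matrix $D$. Let $G=(I-M)(I+M)^{-1}$, so that $W=GV$ and $\|G\|\le1/\sqrt n$. The matrix
$$Q=WD^{-1}=G(nI-J)$$
has zero diagonal and entries $\pm1$ elsewhere.

The matrix $I/n-G^TG$ is positive semidefinite. By (3.4), its quadratic form vanishes on each column of $V$, so it annihilates $V$. It follows that
$$Q^TQ=\frac1n(nI-J)^2=nI-J.$$
Since $QQ^T$ has the same eigenvalues, $QQ^T=nI-zz^T$ for some $z$ with $Q^Tz=0$. Comparing diagonals gives $z_i=\pm1$. Therefore
$$\begin{pmatrix}0&e^T\\ z&Q\end{pmatrix}$$
is a conference matrix.

If $M$ is symmetric, so is $G$. Put $g=Ge$. Then $\|g\|\le1$, and
$$|Q_{ij}-Q_{ji}|=|g_i-g_j|\le\sqrt2.$$
The left side is 0 or 2, so $Q$ is symmetric. Since $Qe=0$, we may take $z=e$.

*Sufficiency in (b).* Let $Q$ be the core of a conference matrix. Put $G=Q/n$ and $M=(I-G)(I+G)^{-1}$. By (2.1), $\|G\|=1/\sqrt n$, so (3.1) holds. The matrix $M$ is symmetric when $Q$ is. Now set
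$$X=\frac{nI-J+Q}{n-1},\qquad\text{so that}\qquad MX=\frac{nI-J-Q}{n-1}.$$
These matrices satisfy (2.3), and $X$ has unit diagonal. Since $Xe=0$, we have $\rho(U(M))\ge1$. By Proposition 2.4, $M\notin\mathcal C$. ∎

**Theorem 3.2.** *For $n\ge2$, put*
$$\kappa_n=\left(\frac{\sqrt n+1}{\sqrt n-1}\right)^2.$$
*The following statements hold for symmetric positive definite matrices of order $n$.*

*(a) If $M$ has condition number below $\kappa_n$, then $M\in\mathcal C$, and $\sqrt{\lambda_{\min}\lambda_{\max}}\;e+Me$ is universal.*

*(b) A matrix outside $\mathcal C$ with condition number $\kappa_n$ exists if and only if a symmetric conference matrix of order $n+1$ exists.*

*(c) The infimum of the condition numbers of matrices outside $\mathcal C$ is $1+(4+o(1))/\sqrt n$.*

**Proof:** Let $M$ have condition number $\kappa$, and divide it by $\sqrt{\lambda_{\min}\lambda_{\max}}$. The least $t$ in (3.1) is then $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. This increases with $\kappa$ and equals $1/\sqrt n$ at $\kappa=\kappa_n$. Conversely, a symmetric matrix satisfying (3.1) with $t=1/\sqrt n$ has its spectrum in $[\kappa_n^{-1/2},\kappa_n^{1/2}]$. Thus (a) and (b) follow from Theorem 3.1.

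For (c), take the largest $\ell\le n$ and pad the example obtained from the Paley matrix. The infimum lies between $\kappa_n$ and $\kappa_\ell$. ∎

**Example.** The matrix
$$M=\begin{pmatrix}3&-1&1&1&-1\\-1&3&-1&1&1\\1&-1&3&-1&1\\1&1&-1&3&-1\\-1&1&1&-1&3\end{pmatrix}$$
has eigenvalues $3$ and $3\pm\sqrt5$, hence condition number $\kappa_5=6.854\ldots$. It maps $(1,0,-\frac12,-\frac12,0)^T$ to $(2,-1,0,0,-1)^T$. By cyclic symmetry, every column of $U(M)$ sums to 1. So $M$ has no universal vector, whereas every better conditioned symmetric positive definite matrix of order 5 has one.

**Remark.** Theorem 2.2 cannot yield Theorem 3.2(a). If $S$ is a symmetric conference matrix of large order $n$, then $I+S/(n-1)$ has $\mu=1$ and condition number only $1+(2+o(1))/\sqrt n$.

## 4. A CONVERSE TO DIAGONAL DOMINANCE

We now draw consequences from (2.4). That inequality limits the total weight of the positive entries in a column that have comparable size, when size is measured relative to $p$. Only logarithmically many sizes contribute appreciably to the norm, however unequal the components of $p$ may be.

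**Lemma 4.1.** *Let $M=I+E\in\mathcal C$, where $E$ is symmetric, $\|E\|\le\delta$ and $0<\delta<1$. Let $F$ be $E^+$ with its diagonal replaced by zero. Suppose that*
$$R\ge2,\qquad\gamma=\frac{\delta\sqrt R}{1-\delta}<1,\qquad L=\frac1{1-\gamma}.$$
*Then, for every integer $k\ge0$ and every $\varepsilon>0$,*
$$\|F\|\le kL+\varepsilon+2\delta\sqrt{\frac{2Ln}{\varepsilon R^k}}. \tag{4.1}$$

**Proof:** Let $p>0$ be universal, and put $f_{ij}=p_iF_{ij}/p_j$. Symmetry gives $f_{ij}f_{ji}=F_{ij}^2$. We claim that, for every $j$ and every $\alpha>0$,
$$\sum_{i:\ \alpha<f_{ji}\le R\alpha}f_{ij}\le L. \tag{4.2}$$

Let $T$ be the index set in this sum, assumed nonempty. Then $j\notin T$, and the vector $a=M_{Tj}=F_{Tj}$ satisfies $\alpha p_i<p_ja_i\le R\alpha p_i$. Hence
$$\|a\|^2\le\frac{R\alpha}{p_j}\,p_T^Ta,\qquad \|p_T\|^2\le\frac{p_j}{\alpha}\,p_T^Ta.$$
Multiplying these gives the standard reverse Cauchy–Schwarz estimate $\|a\|\,\|p_T\|\le\sqrt R\;p_T^Ta$. Since $\|M_{TT}^{-1}-I\|\le\delta/(1-\delta)$, inequality (2.4) yields
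$$p_j>p_T^TM_{TT}^{-1}a\ge(1-\gamma)\,p_T^Ta.$$
This proves (4.2).

Next, $\sum_if_{ij}f_{ji}\le\|E_{\cdot j}\|^2\le\delta^2$. The indices with $f_{ji}>\delta^2/\varepsilon$ therefore contribute at most $\varepsilon$ to $\sum_if_{ij}$. Put $\tau=\delta^2/(\varepsilon R^k)$. Applying (4.2) to $k$ consecutive intervals, we obtain
$$\sum_{i:\ f_{ji}>\tau}f_{ij}\le kL+\varepsilon. \tag{4.3}$$

Let $F'$ retain those entries $F_{ij}$ for which both $f_{ij}$ and $f_{ji}$ exceed $\tau$, and be zero elsewhere. This matrix is symmetric. By (4.3) and facts (i) and (ii), $\|F'\|\le kL+\varepsilon$.

Let $F''$ retain those entries $F_{ij}$ for which $f_{ji}\le\tau$. Applying (4.2) to the intervals $(\tau R^{-h-1},\tau R^{-h}]$ gives
$$\|F''\|_F^2=\sum_j\ \sum_{i:\ f_{ji}\le\tau}f_{ij}f_{ji}\le n\sum_{h\ge0}L\tau R^{-h}\le2nL\tau.$$
Since $0\le F\le F'+F''+(F'')^T$, inequality (4.1) follows. ∎

**Theorem 4.2.** *Every symmetric positive definite $M\in\mathcal C$ of order $n$ satisfies*
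$$\big\|\,|M|\,\big\|\le(10\log_2n+40)\,\|M\|.$$

**Proof:** Assume $\|M\|=1$, and let $X=I-U(M)$. By Proposition 2.4, $p^TX>0$ for some $p>0$. Since $X+MX/5$ is a Z-matrix, $I+M/5\in\mathcal C$.

Apply Lemma 4.1 to $E=M/5$ with
$$\delta=\tfrac15,\qquad R=4,\qquad\varepsilon=\tfrac12,\qquad k=\lceil\log_4n\rceil.$$
Then $L=2$, and
$$\|F\|\le2k+\tfrac12+\tfrac25\sqrt8\le\log_2n+3.7.$$
If $\Delta$ is the diagonal part of $M$, then $|M|=10F+2\Delta-M$. As $M$ is positive definite, the largest eigenvalue of this matrix is at most $10\|F\|+2$. ∎

In particular, a symmetric positive definite member of $\mathcal C$ with unit diagonal and condition number $\kappa$ has $\mu(M)\le\kappa(10\log_2n+40)$.

To show that the logarithm is needed, we place a Paley matrix at each level of a tree. The levels act on orthogonal subspaces, so their norms do not accumulate, but their absolute row sums do.

**Lemma 4.3.** *For every prime $\ell\equiv1\pmod4$ and every $k\ge1$, there is a symmetric $M\in\mathcal C$ of order $\ell^k$ with unit diagonal such that*
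$$\|M-I\|=\frac{2\sqrt\ell}{\ell+2},\qquad\mu(M)=\frac{2k(\ell-1)}{\ell+2}.$$

**Proof:** Let $Q$ be the Paley matrix, and put $\Pi=J/\ell$, $t=2/(\ell+2)$ and $\sigma=1/(\ell+1)$. Define
$$X_0=I-\Pi+\sigma Q,\qquad Y_0=(I-tQ)X_0=(1-t\sigma\ell)(I-\Pi)-(t-\sigma)Q.$$
Both matrices have zero row and column sums. We have $t>\sigma$ and $t\sigma+t-\sigma=\sigma$. Hence the off-diagonal entries of both are at most $\sigma-1/\ell<0$.

For an $\ell\times\ell$ matrix $B$ with zero row and column sums, set
$$B^{(h)}=I^{\otimes(h-1)}\otimes B\otimes\Pi^{\otimes(k-h)},\qquad1\le h\le k.$$
If $A$ is another such matrix, then $A^{(h)}B^{(h)}=(AB)^{(h)}$, while $A^{(h)}B^{(h')}=0$ for $h\ne h'$. Let
$$M=I-t\sum_{h=1}^kQ^{(h)}.$$
The symmetric matrices $Q^{(h)}$ annihilate one another, so $\|M-I\|=t\sqrt\ell$.

Index rows and columns by $\mathbb F_\ell^k$. An entry of $Q^{(h)}$ is nonzero exactly when its two indices first differ in position $h$. The supports are therefore disjoint and miss the diagonal. Every row of $|M-I|$ sums to $kt(\ell-1)$, which gives the stated value of $\mu(M)$.

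It remains to prove membership. For $\Lambda,\eta>0$, put
$$X=\eta I+\sum_h\Lambda^hX_0^{(h)},\qquad\text{so that}\qquad MX=\eta M+\sum_h\Lambda^hY_0^{(h)}.$$
Consider an entry whose indices first differ in position $h$. In either sum, the terms beyond the $h$-th vanish there, and the $h$-th is strictly negative. For large $\Lambda$, both sums thus have strictly negative off-diagonal entries. For small $\eta$, both $X$ and $MX$ are then Z-matrices. Finally, $e^TX=\eta e^T>0$, so (2.2) holds. ∎

**Corollary 4.4.** *For every $n$, some symmetric positive definite $M\in\mathcal C$ of order $n$ has condition number below 5 and satisfies $\|\,|M|\,\|\ge\frac14(\log_2n)\|M\|$.*

**Proof:** For $n<5$, take $M=I$. Otherwise use Lemma 4.3 with $\ell=5$ and $k=\lfloor\log_5n\rfloor$, and pad. The spectrum lies in $[0.36,\,1.64]$, and $\|\,|M|\,\|=1+8k/7\ge\log_5n$. Since $1.64\log_25<4$, the assertion follows. ∎

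**Remark.** The matrix in Lemma 4.3 is a finite martingale transform. The logarithmic order was suggested by the work of Bañuelos and Bogdan [1], who use such transforms to bound certain quotients of translation-invariant Markov generators. Their estimates are not used above.

One might hope to handle a matrix outside $\mathcal C$ by a sequence of linear programs built from a nearby member. The next corollary limits how good such an approximation can be.

**Corollary 4.5.** *Let $n\ge2$ be a power of 2, and let $\kappa\ge1$. There is a symmetric positive definite $M$ of order $n$ and condition number $\kappa$ with the following property. For every symmetric positive definite $B\in\mathcal C$, the ratio $\kappa'$ of the largest to the smallest eigenvalue of $B^{-1}M$ satisfies*
$$\frac1{\kappa'}\le\frac1\kappa+\frac{20\log_2n+80}{\sqrt n}.$$

**Proof:** Let $H$ be the Kronecker power of order $n$ of $\begin{pmatrix}1&1\\1&-1\end{pmatrix}$. The matrices $\Pi_\pm=(I\pm H/\sqrt n)/2$ are complementary orthogonal projections of rank $n/2$. Take $M=\kappa\Pi_++\Pi_-$.

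Multiply $B$ by a positive number so that $M-B$ and $\kappa'B-M$ are positive semidefinite. Then $\|B\|\le\kappa$, and
$$\frac n2\Big(\frac\kappa{\kappa'}-1\Big)\le\operatorname{tr}(B\Pi_+)-\operatorname{tr}(B\Pi_-)=\frac{\operatorname{tr}(BH)}{\sqrt n}\le\frac{e^T|B|e}{\sqrt n}\le\sqrt n\,\big\|\,|B|\,\big\|.$$
Now apply Theorem 4.2. ∎

When $\kappa=o(\sqrt n/\log n)$, this gives $\kappa'\ge(1-o(1))\kappa$. The choice $B=I$ already gives $\kappa'=\kappa$.

## 5. MATRICES NEAR THE IDENTITY

For $0<\delta<1$, let $\mathcal S(n,\delta)$ consist of the symmetric matrices $M=I+E$ of order $n$ with unit diagonal and $\|E\|\le\delta$. Define
$$\mu_-(n,\delta)=\inf\{\mu(M):M\in\mathcal S(n,\delta)\setminus\mathcal C\},$$
$$\mu_+(n,\delta)=\sup\{\mu(M):M\in\mathcal S(n,\delta)\cap\mathcal C\}.$$
These are the best constants in a sufficient and in a necessary dominance condition, respectively. Theorem 2.2 says that $\mu_-\ge1$. Section 4 provides the estimates needed for $\mu_+$. To find $\mu_-$, we approximate $U(M)$.

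**Lemma 5.1.** *Let $M=I+E\in\mathcal S(n,\delta)$. Put $U_0=0$, and obtain $U_{h+1}$ from $(E-EU_h)^+$ by setting the diagonal to zero. Then every column of $U(M)-U_h$ has norm at most $\delta^{h+1}/(1-\delta)$.*

**Proof:** Write $U=U(M)$. Conditions (2.3) are equivalent to $U_{ij}=\max\{0,(E-EU)_{ij}\}$ for $i\ne j$. Thus $U$ is a fixed point of the iteration. On each column the iteration is a contraction with factor $\delta$, and its first step has length at most $\delta$. ∎

**Proposition 5.2.** *A matrix $M\in\mathcal S(n,\delta)$ belongs to $\mathcal C$ if, for some $k\ge1$,*
$$\sum_{h=1}^k\Big(\frac{\mu(M)+\delta}2\Big)^h+\frac{\sqrt n\,\delta^{k+1}}{1-\delta}<1. \tag{5.1}$$

**Proof:** We have $0\le U_{h+1}\le E^++E^-U_h$ and $\|E^\pm\|\le(\mu(M)+\delta)/2$. By induction, $\|U_k\|$ is at most the sum over $h$ in (5.1). By Lemma 5.1, the remaining term bounds $\|U(M)-U_k\|_F$. Hence $\rho(U(M))\le\|U(M)\|<1$. ∎

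The next construction shows that all $k$ terms in (5.1) are needed. It arranges that most walks of length at most $k$ from a given index have distinct endpoints, so that their contributions cannot cancel.

**Lemma 5.3.** *Let $k\ge1$ and $c>c_k$. There is an integer $N$ such that, for every sufficiently large prime $\ell\equiv1\pmod4$, some matrix*
$$M\in\mathcal S\Big(N\ell^k,\ \frac{c\sqrt\ell}{\ell-1}\Big)$$
*lies outside $\mathcal C$ and has all row sums of $|M-I|$ equal to $c$.*

**Proof:** By (1.1), we can choose an integer $d\ge3$ with
$$\sum_{h=1}^k\Big(1-\frac1d\Big)^{h-1}\Big(\frac c2\Big)^h>1. \tag{5.2}$$
Finite $d$-regular graphs of arbitrarily large girth exist [6]. Fix one, $\Gamma$, with no cycle of length at most $2k$, and let $N$ be its number of vertices.

For large $\ell$, assign distinct elements $\lambda_f\in\mathbb F_\ell$ to the edges $f$ of $\Gamma$, and put
$$\theta_f=(1,\lambda_f,\dots,\lambda_f^{k-1})\in\mathbb F_\ell^k.$$
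By Vandermonde's determinant, the vectors belonging to any $k$ or fewer distinct edges are linearly independent.

Our indices are the pairs $(v,\xi)$, where $v$ is a vertex and $\xi\in\mathbb F_\ell^k$. Let $\omega=c/(d(\ell-1))$. For each edge $f=\{v,w\}$ and each $a\in\mathbb F_\ell$, set
$$E_{(v,\xi),\,(w,\xi+a\theta_f)}=\omega\chi(a).$$
All other entries are zero. Put $M=I+E$.

Since $\chi(-1)=1$, the matrix $E$ is symmetric. Its absolute row sums equal $c$. The block belonging to an edge $f$ is $\omega$ times a direct sum of Paley matrices, one for each line parallel to $\theta_f$. Each block row and block column contains $d$ such blocks, so
$$\|E\|\le\delta:=d\omega\sqrt\ell=\frac{c\sqrt\ell}{\ell-1}.$$
For large $\ell$, we have $\delta<1$.

Fix a column $j=(v,\xi)$. For $1\le h\le k$, let $S_h$ consist of the indices
$$(w,\ \xi+a_1\theta_{f_1}+\cdots+a_h\theta_{f_h}),$$
where $f_1,\dots,f_h$ is a path from $v$ to $w$, and
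$$\chi(a_1)=1,\qquad\chi(a_2)=\cdots=\chi(a_h)=-1.$$
By the girth condition, $w$ has distance $h$ from $v$ and determines the path. By linear independence, the index also determines the $a_i$. The sets $S_h$ are therefore disjoint, and
$$|S_h|=d(d-1)^{h-1}\Big(\frac{\ell-1}2\Big)^h. \tag{5.3}$$

We claim that column $j$ of $U_h$ vanishes over vertices at distance greater than $h$ from $v$, and that over vertices at distance exactly $h$ it is $\omega^h$ times the indicator of $S_h$.

For $h=1$, this follows from $U_1=E^+$. Assume it for some $h<k$. The vanishing assertion for $h+1$ is immediate from the iteration. Let $w$ have distance $h+1$ from $v$. Exactly one edge $f=\{w,w'\}$ joins $w$ to a vertex at distance at most $h$. Hence
$$(U_{h+1})_{(w,\zeta),\,j}=\Big[-\omega\sum_a\chi(a)\,(U_h)_{(w',\zeta-a\theta_f),\,j}\Big]^+.$$
The vector $\theta_f$ is independent of the vectors along the path to $w'$, so at most one summand is nonzero. The expression equals $\omega^{h+1}$ when $(w,\zeta)\in S_{h+1}$, and zero otherwise. This proves the claim.

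Lemma 5.1, the Cauchy–Schwarz inequality and (5.3) now give
$$\sum_{i\in S_h}U(M)_{ij}\ \ge\ |S_h|\,\omega^h-|S_h|^{1/2}\frac{\delta^{h+1}}{1-\delta}\ =\ \Big(1-\frac1d\Big)^{h-1}\Big(\frac c2\Big)^h-O(\ell^{-1/2}).$$
The implied constant depends only on $c,d,k$. By (5.2), every column sum of $U(M)$ exceeds 1 when $\ell$ is large. Thus $\rho(U(M))>1$, and $M\notin\mathcal C$. ∎

**Theorem 5.4.**

*(a) Fix $k\ge1$. If $\sqrt n\,\delta_n^k\to\infty$ and $\sqrt n\,\delta_n^{k+1}\to0$, then*
$$\mu_-(n,\delta_n)\to c_k,\qquad\mu_+(n,\delta_n)\to2k.$$

*(b) For fixed $\delta\in(0,1)$, we have $\mu_-(n,\delta)\to1$ and $\mu_+(n,\delta)=\Theta(\log n)$, where the implied constants may depend on $\delta$.*

**Proof:** (a) The hypotheses imply that $\delta_n\to0$ and $n^{-1/(2k)}=o(\delta_n)$.

If $c<c_k$, then for large $n$ inequality (5.1) holds whenever $\mu(M)\le c$. Hence $\liminf\mu_-\ge c_k$.

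If $c>c_k$, apply Lemma 5.3 with the largest $\ell$ satisfying $N\ell^k\le n$, and pad. The resulting matrix lies outside $\mathcal C$ and has $\mu=c$. Its distance from $I$ is $O(n^{-1/(2k)})$, which is eventually below $\delta_n$. Hence $\limsup\mu_-\le c_k$.

Similarly, Lemma 4.3 with the largest $\ell$ satisfying $\ell^k\le n$ gives $\liminf\mu_+\ge2k$.

For the remaining inequality, fix $0<\varepsilon<1$. Apply Lemma 4.1 with $R=(\varepsilon(1-\delta_n)/\delta_n)^2$, so that $\gamma=\varepsilon$. The last term of (4.1) is $O(\sqrt n\,\delta_n^{k+1})$ and tends to zero. Since $E$ has zero diagonal, $|E|=2F-E$. Therefore
$$\limsup\mu_+\le\frac{2k}{1-\varepsilon}+2\varepsilon.$$
Now let $\varepsilon\to0$.

(b) Theorem 2.2 gives $\mu_-\ge1$. Lemma 5.3 and padding give $\limsup\mu_-\le c_k$ for every $k$, and $c_k\to1$. The upper bound on $\mu_+$ follows from Theorem 4.2. For the lower bound, use Lemma 4.3 with a fixed $\ell\ge4/\delta^2$ and $k=\lfloor\log_\ell n\rfloor$, and pad. ∎

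**Remark 1.** By Lemma 5.3, for every $\varepsilon>0$ there is a symmetric positive definite matrix with unit diagonal, condition number below $1+\varepsilon$, and absolute off-diagonal row sums $1+\varepsilon$, which has no universal vector. Thus the constant in Corollary 3.22 of [2] cannot be increased uniformly in $n$, even arbitrarily close to the identity.

**Remark 2.** Theorem 5.4 does not determine the limits in the windows where $\sqrt n\,\delta_n^k$ tends to a finite positive number.

For $k=1$, the two constants agree, and $\mu$ asymptotically decides membership. We close with an application. Minimizing $\|Ax-b\|$ over $x\ge0$ is equivalent to solving $(-A^Tb,A^TA)$. When $A$ has full column rank, Proposition 2.4 shows that one linear form serves for all $b$ exactly when $A^TA\in\mathcal C$.

**Corollary 5.5.** *Let $A$ be an $m\times n$ matrix of independent standard normal variables. Suppose $n\to\infty$ and $m/n^2\to\alpha\in(0,\infty)$. The probability that $A^TA\in\mathcal C$ tends to 1 if $\alpha>1/(2\pi)$, and to 0 if $\alpha<1/(2\pi)$.*

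**Proof:** Normalize the columns of $A$, which does not affect membership, and let $M=I+E$ be their Gram matrix. With probability at least $1-2\exp(-n/2)$, all singular values of the original $A$ lie within $2\sqrt n$ of $\sqrt m$ [4, Theorem II.13]. So do its column norms, and hence $\|E\|=O(n^{-1/2})$. In particular, $M\in\mathcal S(n,n^{-1/3})$ with probability tending to 1.

Given column $j$ of $A$, the variables $E_{ij}$, $i\ne j$, are independent. Each is distributed as a coordinate of a uniform unit vector in $R^m$. Its mean absolute value is $(1+o(1))\sqrt{2/(\pi m)}$, and its fourth moment is at most $3/m^2$. The fourth central moment of $\sum_i|E_{ij}|$ is therefore $O(n^2/m^2)=O(n^{-2})$.

By Markov's inequality and a union bound, the column sums of $|E|$ converge to $\sqrt{2/(\pi\alpha)}$ in probability, uniformly in $j$. By fact (ii), so does $\mu(M)$. This limit is below 2 when $\alpha>1/(2\pi)$ and above 2 when $\alpha<1/(2\pi)$. Apply Theorem 5.4(a) with $k=1$ and $\delta_n=n^{-1/3}$. ∎

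The criterion $\mu(M)<1$ has its threshold at $\alpha=2/\pi$. For these matrices, therefore, the whole class $\mathcal C$ improves on scaled diagonal dominance by exactly a factor of four in the asymptotic number of rows required.
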